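\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}
\allowdisplaybreaks[2]
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage[nameinlink,capitalise,noabbrev]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ALG}{\operatorname{ALG}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Limits of Randomizing the Number of Centers\\ in Greedy $k$-means++}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rozho\v{n} showed that $k$-means++ is an $O(1)$-approximation with constant
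probability when $k$ is drawn uniformly from $\{K,\ldots,2K-1\}$. We ask how far
this extends to greedy $k$-means++, the variant used in scikit-learn, which keeps
the best of $\ell$ sampled candidates in each step. In expectation, a constant
ratio is impossible already for $\ell=2$: for $2\le\ell\le K^{1/4}$ we construct
one high-dimensional dataset on which the expected ratio is
$\Omega(\ell^2\log^2K)$ for \emph{every} $k$ in the range. With constant
probability, we show that the worst-case ratio is $\Theta(\ell)$ for all $\ell$
and all $K$ above a constant. For the choice of $\ell$ made in scikit-learn, this
is $\Theta(\log K)$.
\end{abstract}

\section{Introduction}

In the $k$-means problem, we are given $n$ points $X\subseteq\R^d$ and look for a
set $C$ of $k$ centers with small cost
\[
  \phi(X,C)=\sum_{x\in X}\min_{c\in C}\|x-c\|^2 .
\]
The $k$-means++ algorithm \cite{AV07} adds centers one at a time, sampling each
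in proportion to its current cost. Its \emph{greedy} variant, proposed in the same
paper, draws $\ell$ such samples in each step and keeps the one that lowers the
cost the most. This variant, with $\ell=\lfloor2+\ln k\rfloor$, is the default in
scikit-learn \cite{sklearn}.

Rozho\v{n} \cite{Roz26} recently studied the \emph{budget-smoothed} experiment in
which the dataset is fixed first and the budget $k$ is then drawn uniformly from
$\{K,\ldots,2K-1\}$. He proved that ordinary $k$-means++ ($\ell=1$) becomes an
$O(1)$-approximation with constant probability. The reason is that no dataset is
hard for most of the budgets at once. Since the experiment is meant to model
practice, it is natural to ask whether the theorem can be improved to cover the
greedy variant.

We show that it cannot, and we determine what takes its place. Write $\ALG^t(X)$
for the cost of the first $t$ centers of greedy $k$-means++ with $\ell$
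candidates, and $\OPT^t(X)$ for the optimal cost with $t$ centers. Our first
dataset is hard in expectation for all budgets in an arbitrarily long range.

\begin{theorem}\label{thm:exp}
There is a universal constant $c>0$ such that, for all integers $K\le K'$ and
$2\le\ell\le K^{1/4}$, there is a dataset $X$ on which every
$t\in\{K,\ldots,K'\}$ satisfies
\[
  \E\left[\frac{\ALG^t(X)}{\OPT^t(X)}\right]\ge c\,\ell^2\log^2K .
\]
\end{theorem}

So with two candidates, no distribution on $\{K,\ldots,K'\}$ gives an expected
ratio of $o(\log^2K)$. This is worse than the $O(\log K)$ that ordinary
$k$-means++ achieves at the budget $K$ with no smoothing at all. The bound comes
from rare events. The second dataset is hard in a typical run.

\begin{theorem}\label{thm:prob}
For every $\eps>0$ there are $c>0$ and $L$ such that, for all $\ell,N\ge1$, some
dataset $X$ has the following property for the algorithm with $\ell$ or more
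candidates. In every interval of at least $L$ budgets in $\{1,\ldots,N\}$, all but
an $\eps$ fraction of the budgets $t$ satisfy
\[
  \Prob\left[\frac{\ALG^t(X)}{\OPT^t(X)}\ge c\,\ell\right]\ge1-\eps .
\]
\end{theorem}

We then prove that \cref{thm:prob} is tight. Here $\log^+x=\max\{0,\ln x\}$.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, for every dataset $X$ and all
$\ell,N\ge1$,
\[
  \frac1N\sum_{t=1}^N\E\left[\log^+\frac{\ALG^t(X)}{\ell\cdot\OPT^t(X)}\right]\le C .
\]
\end{theorem}

By Markov's inequality with $N=2K-1$, all but $\eps K$ budgets in
$\{K,\ldots,2K-1\}$ have ratio at most $e^{2C/\eps^2}\ell$ with probability at
least $1-\eps$. For $\ell=1$ this recovers the theorem of \cite{Roz26}.

Thus, for any fixed success probability in $(0,1)$ and $K$ above a constant, the
budget-smoothed ratio of greedy $k$-means++ is $\Theta(\ell)$. The scikit-learn
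rule uses at most two values of $\ell$ on $\{K,\ldots,2K-1\}$, so its ratio is
$\Theta(\log K)$. Both lower bounds use high dimension and large multiplicities.

\subsection{Related work}

\paragraph{Greedy seeding with a fixed budget.}
Bhattacharya, Eube, R\"oglin and Schmidt \cite{BERS20} proved a lower bound of
$\Omega(\min\{\ell\log k,k\})$ on the expected ratio. Grunau, \"Oz\"udo\u{g}ru,
Rozho\v{n} and T\v{e}tek \cite{GORT23} proved an upper bound of $O(\ell^3\log^3k)$
and, for $\ell\le k^{0.1}$, a lower bound of
$\Omega(\ell^3\log^3k/\log^2(\ell\log k))$ that holds with constant probability.
These lower bounds build the dataset for one prescribed $k$, and
\cref{thm:upper} shows that the second one cannot hold for most budgets in the
range at once. We borrow an idea from each paper. From \cite{BERS20} we take a
light point that the greedy rule prefers to a heavy one. From \cite{GORT23} we
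take a slowly shrinking neighborhood which, together with dummy points, makes one
cluster supply about $\ell^2\log^2k$ candidates. On certain well-separated
instances, greedy seeding is known to outperform ordinary seeding \cite{CIM25}.

\paragraph{Ordinary and noisy seeding.}
The constant in the $O(\log k)$ bound for $\ell=1$ was sharpened in
\cite{MRS20,KN26,Red26}. The same order of bound survives a two-sided
multiplicative perturbation of the sampling probabilities \cite{GOR23,Shah26}.
The greedy rule is not such a perturbation, since it can make a point almost
impossible to select.

\paragraph{Random budgets.}
Budget smoothing was introduced for submodular maximization \cite{RZ22}. For
seeding, the only earlier result we know of is \cite{Roz26}. Its proof uses the
fact that the first center taken from a cluster is good in expectation, up to a
constant factor. Greedy seeding lacks this property, so our upper bound takes a
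different route.

\subsection{The proofs, in a nutshell}

For \cref{thm:exp}, we surround one heavy point with very light outliers, one for
each budget, at rapidly decreasing distances. Selecting an outlier in place of the
heavy point is very costly at the corresponding budget. The first $K$ steps are
arranged so that the heavy point is drawn and rejected $\Omega(\ell^2\log^2K)$
times, while any outlier that is drawn is accepted. The same steps therefore serve
all budgets. For \cref{thm:prob}, we make the algorithm spend almost all of its
steps on points of weight about $1/\ell$.

For \cref{thm:upper}, we arrange the centers of one optimal solution in a tree.
Each step opens a new branch next to an old one, and the lighter of the two
branches contributes to a lower bound on the optimum. Drawing $\ell$ candidates
can make either branch a factor $\ell$ too light. These two losses could multiply
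to $\ell^2$, and the main work is to show that under the greedy rule they do not.

\section{Preliminaries}

The dataset is a multiset. We also use positive rational weights, which become
multiplicities after scaling. Let $C_j=\{c_1,\ldots,c_j\}$ be the first $j$
centers, and abbreviate $A_j=\ALG^j(X)$. The first center is either uniform or the
best of $\ell$ uniform candidates; our results hold for both conventions.

In step $j\ge2$, the algorithm draws $\ell$ independent candidates, each equal to
$x$ with probability $\phi(x,C_{j-1})/A_{j-1}$. It selects a candidate maximizing
\[
  \gain_j(x)=A_{j-1}-\phi(X,C_{j-1}\cup\{x\}),
\]
with ties broken arbitrarily. For fixed $x$, this gain is nonincreasing in $j$. A
union bound gives
\begin{equation}\label{eq:dom}
  \Prob[c_1=x]\le\frac{\ell}{n},\qquad
  \Prob[c_j=x\mid C_{j-1}]\le\ell\,\frac{\phi(x,C_{j-1})}{A_{j-1}} .
\end{equation}

Every step selects a new location. Once all locations are selected, both costs
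are zero and we define the ratio to be $1$. Finally, a set $P$ with total weight
$W$ and mean $\mu$ satisfies the standard identity
\begin{equation}\label{eq:mean}
  \phi(P,\{x\})=\phi(P,\{\mu\})+W\|x-\mu\|^2 .
\end{equation}

\section{The lower bounds}

\subsection{One dataset for all budgets}

In proving \cref{thm:exp} we may assume that $K$ exceeds a large constant, since
the ratio is always at least $1$. Put
\begin{gather*}
  m=\lfloor K^{2/3}\rfloor,\qquad
  H=\Big\lfloor\frac{\ell\ln m}{1000}\Big\rfloor,\qquad
  a^*=\Big\lfloor\log_2\frac{\ln H}{20}\Big\rfloor,\\
  J=4^{a^*},\qquad I=H-J,\qquad
  u_a=\big\lfloor m^{1/2+2^{-a-1}}\big\rfloor\quad(a\ge0).
\end{gather*}
Then $H=\Theta(\ell\log K)$, $H\le\sqrt m$, $J\le\ln^2H$, and
$m=u_0\ge u_1\ge\cdots\ge H$.

A \emph{fresh direction} is a unit vector orthogonal to all points placed so far.
Let $p>0$ be small. We start with the following points.
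\begin{itemize}[itemsep=0pt]
  \item The \emph{core} has weight $1$ and lies at the origin.
  \item The \emph{outliers} $x_1,\ldots,x_{K'}$ have weight $p$, and $x_s$ is
  $p^{s/2}$ times a fresh direction.
  \item The \emph{stones} $y_H,\ldots,y_{I+1}$ have weight $1/H$, and each is $H$
  times a fresh direction.
\end{itemize}
Then, for $i=I,I-1,\ldots,0$, we do three things.
\begin{enumerate}
  \item \emph{Add a helper.} Choose a vector $\mu$ such that distance from $\mu$
  increases strictly along the list
  \[
    x_1,\ldots,x_{K'},\ y_{i+1},y_{i+2},\ldots,y_H,\ \text{core}.
  \]
  This is possible because the outliers and stones are orthogonal, so the numbers
  $\|x-\mu\|^2-\|\mu\|^2$ can be prescribed freely. We can also make $\mu$ differ
  from the mean $\mu'$ of the points placed so far. Let $W'$ be their weight. Add a
  \emph{helper} of weight $\eta_i$ at $\mu+(W'/\eta_i)(\mu-\mu')$. The set $B_i$ of
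  all points placed so far now has mean $\mu$.

  \item \emph{Add a stone.} Place a stone $y_i$ of weight $1/H$ at $R_i$ times a
  fresh direction. For $x\in B_i$, put
  $\gamma_i(x)=\phi(B_i,\{y_i\})-\phi(B_i,\{x\})$. By \eqref{eq:mean}, $\gamma_i$
  decreases strictly along the list above.

  \item \emph{Choose thresholds.} Choose $\gamma_{i,1}<\cdots<\gamma_{i,m}$ above
  $\gamma_i(\text{core})$ and below the values of all outliers, as follows. If
  $r\le J$ and $a\ge0$ is least with $r\le4^a$, then $\gamma_i(y_{i+r})$ exceeds
  exactly the first $u_a$ thresholds. For $r>J$, it is below all of them.
\end{enumerate}
At the end, we raise the weight of $y_0$ to a huge value. For each threshold
$\gamma_{i,q}$ we add a \emph{dummy} of weight $1$ at $y_0$ plus
$\sqrt{\gamma_{i,q}}$ times a fresh direction. We call it dummy number $q$ of round
$i$. The number $K_0$ of locations other than outliers is at most
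$(H+1)(m+2)+1\le K$.

The \emph{isolation cost} of a location is its weight times its squared distance
to the nearest other location. A location that is not a center costs at least this
much.

We say that \emph{round $i$ starts} when the centers are exactly the locations
outside $B_i$, except for the dummies of rounds $i,\ldots,I$. The round ends when
a point of $B_i$ is selected.

\begin{lemma}\label{lem:ideal}
For all $p,\zeta>0$, the other parameters can be chosen so that all stones,
helpers and dummies have isolation cost at least $1$, and so that the following
description of the run is correct up to total variation distance $\zeta$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
  \item The first center is $y_0$, and round $0$ starts.
  \item In round $i$, with $u$ of its dummies left, a candidate is each of these
  dummies with probability $1/(u+1)$. Otherwise it is a point of $B_i$ other than a
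  helper, drawn in proportion to weight. A point $x\in B_i$ has gain $\gamma_i(x)$,
  and dummy $q$ has gain $\gamma_{i,q}$.
  \item If round $i$ ends with a stone $y_{i'}$, $i'\le I$, then round $i'$ starts
  before any further point of $B_{i'}$ is selected.
\end{enumerate}
\end{lemma}

\begin{proof}
We choose $1/\eta_I,R_I,1/\eta_{I-1},R_{I-1},\ldots,1/\eta_0,R_0$ and the weight of
$y_0$ in this order, each sufficiently large given the previous ones. The last
choice gives (i).

Once $y_0$ is a center, orthogonality shows that a dummy and another location
never reduce each other's cost. So the cost and the gain of a dummy equal its
threshold. In round $i$, the center nearest to every point of $B_i$ is $y_i$.
Selecting $x\in B_i$ reassigns all of $B_i$ to $x$, so its gain is $\gamma_i(x)$.

Let $W$ be the weight of $B_i$. As $R_i\to\infty$, every point of $B_i$ is at
squared distance $(1+o(1))R_i^2$ from $y_i$, and every threshold of round $i$ is
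$(1+o(1))WR_i^2$. The dummies of later rounds have negligible cost, and the
helpers have negligible weight. This gives (ii), since at most $\ell K$ candidates
are involved.

The isolation cost of the $i$th helper tends to infinity as $\eta_i\to0$. Those
of $y_i$ and of the dummies of round $i$ tend to infinity with $R_i$. Points
placed later do not affect this. Now suppose that $y_{i'}$ has been selected. The
total cost of $B_{i'}$ and of the dummies of rounds $i',\ldots,I$ is bounded in
terms of the parameters up to $R_{i'}$. Every other unselected location was
defined after $R_{i'}$, so its isolation cost is arbitrarily larger. As long as
such a location remains, all candidates are such locations with probability
$1-o(1)$. This gives (iii).
\end{proof}

\subsection{How often the core is drawn}

Consider the process described by \cref{lem:ideal}, but treat every outlier
candidate as a copy of the core. We take $p\le1/K'$, so the points of $B_i$ other
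than helpers have total weight between $1$ and $3$. If round $i$ ends with
$y_{i+r}$ and $r\le J$, its \emph{advance} is $r$. Otherwise its advance is $H$. We
stop once the total advance exceeds $I$.

\begin{lemma}\label{lem:advance}
For $0\le a\le a^*$, conditioned on the history before a round, its advance
exceeds $4^a$ with probability at most
\[
  q_a=\exp(-40\cdot2^a)+\frac{1+2J\cdot\one_{\{a<a^*\}}}{H}.
\]
\end{lemma}

\begin{proof}
In round $i$, call the stones $y_{i+1},\ldots,y_{i+4^a}$ \emph{good} and the dummies
$1,\ldots,u_a$ \emph{low}. Call a step \emph{relevant} if every dummy among its
candidates is low. A step that is not relevant selects a good stone or a dummy
that is not low. A relevant step either ends the round or removes one low dummy.

Condition on a step being relevant, with $u$ low dummies left. Its candidates are
then independent, and each low dummy and the set $B_i$ have probability $1/(u+1)$.
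We consider the relevant steps with $2u_{a+1}<u\le u_a$. For the advance to exceed
$4^a$, either the round survives all these steps, or one of them selects a point
of $B_i$ that is not good.

A relevant step with a good candidate selects a good stone. We have
\[
  \sum_{u=2u_{a+1}+1}^{u_a}\frac1{u+1}\ge2^{-a-2}\ln m-\ln4\ge2^{-a-3}\ln m ,
\]
since $2^{-a-2}\ln m\ge5\ln m/\ln H\ge10$. So the round survives with probability
at most
\[
  \exp\left(-\frac{\ell\,4^a}{3H}\,2^{-a-3}\ln m\right)\le\exp(-40\cdot2^a).
\]

A point of $B_i$ that is not good can be selected in two ways. First, all
candidates may lie in $B_i$. As $\ell\ge2$, this has probability at most
$(u+1)^{-2}$, and the sum over $u$ is at most $1/H$. Second, if $a<a^*$, one
candidate may be among the next $J$ stones while every other candidate lies in
$B_i$ or is a dummy numbered at most $u_{a+1}$. This has probability at most
\[
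  \frac{\ell J}{H(u+1)}\left(\frac{u_{a+1}+1}{u+1}\right)^{\ell-1}
  \le\frac{2J}{H}\cdot\frac{u_{a+1}+1}{(u+1)^2},
\]
because the fraction in parentheses is at most $1/2$. The sum over $u$ is at most
$2J/H$.
\end{proof}

\begin{lemma}\label{lem:hits}
The number $T$ of candidates equal to the core in all the rounds satisfies
$\E T=\Omega(H^2)$.
\end{lemma}

\begin{proof}
Since $2^{a^*}\ge(\ln H)/40$, we have $q_{a^*}\le2/H$. Hence the conditional
expected advance of a round is at most
\[
  1+\sum_{a<a^*}4^{a+1}q_a+Hq_{a^*}=O(1+J^2/H)=O(1).
\]
The total advance exceeds $I\ge H/2$. By optional stopping, the expected number of
rounds is $\Omega(H)$. As $q_0\le1/2$, each round draws its next stone $y_{i+1}$
with probability at least $1/2$. Every candidate is at least $H$ times more likely
to be the core than to be that stone, so $\E T\ge H\cdot\Omega(H)$.
\end{proof}

\subsection{Proof of the lower bound in expectation}

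\begin{proof}[Proof of \cref{thm:exp}]
We restore the outliers by relabeling each core candidate independently. It
becomes each particular outlier with probability $p'=p/(1+K'p)$. Suppose that
exactly one of the $T\le\ell K$ core candidates is relabeled, and that it becomes
$x_s$. Then the run is unchanged until that step, and that step selects $x_s$. For
$p$ and then $\zeta$ small enough, every $s$ therefore satisfies
\begin{equation}\label{eq:outlier}
  \Prob[x_s\in C_{K_0}]\ge p'(1-K'p')^{\ell K}\,\E T-\zeta\ge\frac p2\,\E T .
\end{equation}

Fix $t\in\{K,\ldots,K'\}$ and put $s=t-K_0+1$. Let $D$ consist of
$x_1,\ldots,x_{s-1}$ and the $K_0$ locations that are not outliers. Then $|D|=t$, so
\[
  0<\OPT^t(X)\le\sum_{s'\ge s}p^{s'+1}\le2p^{s+1}.
\]
Suppose that $x_s\in C_t$. If $C_t$ misses a location of $D$ other than the core,
that location pays its isolation cost, which is at least $p^s$. Otherwise $C_t$ is
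$D$ with the core replaced by $x_s$, and the core pays $p^s$. In both cases the
ratio is at least $1/(2p)$. By \eqref{eq:outlier} and \cref{lem:hits}, the expected
ratio is at least $\E T/4=\Omega(\ell^2\log^2K)$.
\end{proof}

\subsection{A dataset that is hard in a typical run}

We now turn to \cref{thm:prob} and discard the notation above. Fix an integer
$m\ge2$, orthonormal vectors $e_1,\ldots,e_m,e'_1,\ldots,e'_m$, and a small
$\theta>0$. Put $\lambda_0=1$, $\eta_r=\theta\lambda_{r-1}^2$ and
$\lambda_r=\theta\eta_r$. The \emph{gadget} has the following $m^2+2m$ points,
where $1\le q,r\le m$:
\begin{itemize}[itemsep=0pt]
  \item \emph{main points} $e_q$, of weight $q^{-3}$;
  \item \emph{helpers} $h_r=m\,e'_r+\frac12\sum_qe_q$, of weight $\eta_r$;
  \item \emph{baits} $b_{r,q}=e_q+q\lambda_re'_r$, of weight $\beta$.
\end{itemize}

\begin{lemma}\label{lem:gadget}
There are $\theta,\beta_0>0$, depending only on $m$, such that the following holds
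for $\beta\le\beta_0$. Each point of the sequence
\[
  b_{1,1},\ldots,b_{1,m},h_1,\quad b_{2,1},\ldots,b_{2,m},h_2,\quad\ldots,\quad
  b_{m,1},\ldots,b_{m,m},h_m
\]
is the unique gadget point of largest gain when the centers are the origin and
its predecessors.
\end{lemma}

\begin{proof}
Gains are continuous in $\beta$, so it suffices to treat $\beta=0$. Asymptotic
notation refers to $\theta\to0$.

Let \emph{group} $q$ consist of $e_q$ and the baits $b_{r,q}$. Only points of group
$q$ are closer to $e_q$ than the origin is. The only other gadget points closer to
$h_r$ than the origin are the baits $b_{r,q}$, for which
\[
  \|h_r-b_{r,q}\|^2=\|h_r\|^2-2mq\lambda_r+q^2\lambda_r^2 .
\]

Consider the step at which $b_{r,q}$ is due. For $i\ge q$, the main point $e_i$ has
cost $\alpha_i=i^{-3}$ if $r=1$, and $\alpha_i=\lambda_{r-1}^2/i$ if $r>1$. Set
$\alpha_{m+1}=0$. All other points together cost $O(\eta_r)=o(\lambda_{r-1}^2)$. So
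every point outside group $q$ has gain at most
$\alpha_{q+1}+o(\lambda_{r-1}^2)<\alpha_q$. The gain of $b_{r,q}$ is
\[
  \alpha_q+2m\eta_r\lambda_r-O(\lambda_r^2)
  =\alpha_q+\Big(\frac{2m}{\theta}-O(1)\Big)\lambda_r^2 .
\]
Any other point of group $q$ can help only $e_q$ and helpers after $h_r$. Its gain
is thus at most $\alpha_q+O(\theta\lambda_r^2)$, and $b_{r,q}$ wins.

When $h_r$ is due, it costs $\Theta(\eta_r)$, and no other unselected point reduces
its cost. The other points together cost $O(\lambda_r^2)=o(\eta_r)$, so $h_r$ wins.
\end{proof}

\begin{proof}[Proof of \cref{thm:prob}]
Fix a large $m$ depending on $\eps$, and take $\theta,\beta_0$ from
\cref{lem:gadget}. Put $\beta=B/\ell$ for a large integer $B$ depending on $\eps$.
If $\beta>\beta_0$, the theorem is trivial with $c\le\beta_0/B$.

The dataset consists of the origin, with huge weight, and $N$ copies of the gadget
in orthogonal subspaces. Copy $g=0,\ldots,N-1$ is scaled by $\xi^g$, where $\xi$ is
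tiny. Once the origin is a center, different copies do not affect each other's
costs. Any unselected location of copy $g$ has far larger cost, and hence larger
gain, than all later copies together. So with probability at least $1-\eps/2$, the
algorithm selects the origin and then exhausts the copies in order.

Within copy $g$, the point that is due in \cref{lem:gadget} carries at least a
$c_0\beta$ fraction of the total cost, where $c_0>0$ depends only on $m$. It is
selected whenever it is drawn. With at least $\ell$ candidates, the algorithm thus
deviates from the sequence with probability at most $(m^2+m)e^{-c_0B}\le\eps/2$.

Consider a budget $t=1+g(m^2+2m)+t'$ with $2m\le t'\le m^2+m$. Suppose that the
algorithm follows the sequence in copy $g$. Then it has selected no main point of
that copy, so $\ALG^t(X)\ge\lambda_m^2\xi^{2g}$. The optimum can select the origin,
the earlier copies, and the main points and helpers of copy $g$. Its cost is
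$O_m(\beta)\xi^{2g}$, so the ratio is $\Omega_m(\ell/B)$. These budgets form a
$1-O(1/m)$ fraction of every interval of length at least $m^3$.
\end{proof}

\section{The matching upper bound}

If $X$ has $n'$ distinct locations, the budgets $t\ge n'$ contribute nothing to
\cref{thm:upper}. We may therefore assume $\OPT^N(X)>0$. We analyze the
\emph{steps} $j=2,\ldots,N+1$. Put
\[
  \omega=\frac{\OPT^N(X)}N,\quad
  d_j(z)=\dist(z,C_j),\quad
  \rho_j=d_{j-1}(c_j),\quad
  g_j=A_{j-1}-A_j .
\]
For positive random sequences indexed by the steps, we write
\[
  \alpha_j\preceq\beta_j\qquad\text{if}\qquad
  \E\sum_j\log^+\frac{\alpha_j}{\beta_j}=O(N).
\]
All hidden constants are universal. We also use this notation with the sum
restricted to a stated random set of steps. The relation is transitive, and it is
preserved by products, maxima and fixed positive powers. It holds whenever
$\E\sum_j\alpha_j/\beta_j=O(N)$.

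\subsection{The scale of a step}

We measure step $j$ against the decreasing sequence
\[
  f_j=\frac1{\tau_j},\qquad\text{where}\qquad\tau_j=\sum_{i=1}^{j-1}\frac1{A_i}.
\]
This is known before step $j$. The product $A_{j-1}\tau_j$ is an analogue, for the
algorithm's own costs, of the quantity $z^t$ in \cite{Roz26}.

Step $j$ belongs to \emph{phase} $s=s(j)$ if $2^{-s-1}<A_{j-1}\le2^{-s}$. Let $m_s$
be the number of steps in phase $s$, and write $m(j)=m_{s(j)}$. Let $r(j)\ge1$ be
the position of $j$ in its phase. The steps of a phase with $2^k\le r(j)<2^{k+1}$
form a \emph{block}.

\begin{lemma}\label{lem:scale}
We have $f_j\preceq A_{j-1}/r(j)\preceq A_{j-1}/m(j)\preceq f_j$. Moreover,
$\alpha_j\preceq f_j$ holds under either of the following conditions:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
  \item $\E\sum_j2^{s(j)}r(j)\,\alpha_j=O(N)$;
  \item in every block of every phase $s$, the $\alpha_j$ sum to $O(2^{-s})$.
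\end{enumerate}
In particular, $g_j\preceq f_j$.
\end{lemma}

\begin{proof}
The first relation follows from $A_{j-1}\tau_j\ge r(j)/2$, and the second from
$\sum_{r\le m}\ln(m/r)\le m$. For the third, we have
$A_{j-1}\tau_j\le2\sum_{a\ge0}2^{-a}m_{s(j)-a}$, and therefore
$\sum_jA_{j-1}\tau_j/m(j)\le4N$.

Condition (i) gives $\alpha_j\preceq A_{j-1}/r(j)$. Condition (ii) implies (i),
because the values $2^{k+1}$ over the blocks of phase $s$ sum to at most $4m_s$.
Finally, the gains in phase $s$ sum to at most $2^{-s}$.
\end{proof}

\subsection{Using the greedy rule}

The next two lemmas are the only places where we use more about the algorithm
than \eqref{eq:dom}. The first says that the gain is rarely much smaller than
$f_j$.

\begin{lemma}\label{lem:gain}
We have $f_j\preceq\max\{g_j,\omega\}$.
\end{lemma}

\begin{proof}
Let $S=\{x:\gain_j(x)\le g_j\}$ and $U_j=\phi(S,C_{j-1})/A_{j-1}$. The gain $g_j$
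is at least that of the first candidate. Hence $\Prob[U_j\le u]\le u$ for all $u$,
and $1/U_j\preceq1$. We claim that every finite $Q\subseteq\R^d$ satisfies
\begin{equation}\label{eq:cover}
  U_jA_{j-1}\le9\,\phi(X,C_{j-1}\cup Q)+2g_j|Q| .
\end{equation}
For $q\in Q$, let $S_q=\{z\in S:\|z-q\|<d_{j-1}(z)/3\}$. If $S_q$ is nonempty, let
$x$ be its point nearest to $q$. Every $z\in S_q$ has $\|z-x\|<\frac23d_{j-1}(z)$,
so $g_j\ge\gain_j(x)\ge\frac59\phi(S_q,C_{j-1})$. Adding $Q$ reduces the cost of a
point of $S$ outside all the sets $S_q$ by a factor of at most $9$. This proves
\eqref{eq:cover}.

Put $s=s(j)$ and $a=\lceil\log_2(36/U_j)\rceil$. Suppose that some step lies in a
phase $s+a$ or later, and let $i$ be the first such step. For
$Q=\{c_j,\ldots,c_{i-1}\}$, the first term on the right of \eqref{eq:cover} is at
most $U_jA_{j-1}/2$. Hence $U_jA_{j-1}\le4g_j(m_s+\cdots+m_{s+a-1})$. If there is no
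such step, we take for $Q$ an optimal set of $N$ centers and get
$U_jA_{j-1}\le11N\max\{g_j,\omega\}$.

Let $m'$ agree with $m$, except that the last phase is given length $N$. Since
$2^a\le72/U_j$, both cases give
\[
  \frac{A_{j-1}}{m(j)\max\{g_j,\omega\}}
  \le\frac{800}{U_j^2}\sum_{b\ge0}2^{-b}\,\frac{m'_{s(j)+b}}{m(j)} .
\]
The last sum, added over all $j$, is at most $4N$. The claim follows from
\cref{lem:scale}.
\end{proof}

The second lemma says that the gain rarely comes only from distant points whose
distances barely change. Put
\[
  \Delta_j(z)=d_{j-1}(z)-d_j(z),\qquad h_j=\sum_{z\in X}\Delta_j(z)^2 .
\]
By the triangle inequality, $\Delta_j(z)\le\rho_j$.

\begin{lemma}\label{lem:local}
On the steps with $g_j\ge\omega$, we have $f_j\preceq h_j$.
\end{lemma}

\begin{proof}
Let $i$ be the first step in the block of $j$. Write $D(z)=d_{i-1}(z)$ and
$\sigma_j(z)=D(z)-d_j(z)$. Summing over the points with $\Delta_j(z)>0$, define
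\[
  G_j=\sum_zD\sigma_j,\qquad \Theta_j=\sum_z\frac{D^{3/2}\Delta_j}{\sqrt{\sigma_j}} .
\]
We have $g_j\le2\sum_zD\Delta_j$. H\"older's inequality with exponents $4,4,2$ gives
\begin{equation}\label{eq:holder}
  g_j\le2\,h_j^{1/4}G_j^{1/4}\Theta_j^{1/2}.
\end{equation}
By \cref{lem:gain}, it suffices to show that $\Theta_j\preceq f_j$ and
$G_j\preceq f_j$.

For fixed $z$, the numbers $\Delta_j$ are the increments of $\sigma_j\le D$ within
the block. So $\sum_j\Delta_j/\sqrt{\sigma_j}\le2\sqrt D$. The $\Theta_j$ in the
block thus sum to at most $2A_{i-1}$, and \cref{lem:scale}(ii) applies.

Next, $D\sigma_j\le D^2-d_j^2$ gives $G_j\le\gain_i(c_j)$. Let $\bar G_j$ and
$\bar g_j$ be the expectations of $G_j$ and $g_j$ given the history before step
$j$. Take any step $i'\le i$ in the same phase. Then $G_j$ is at most the largest
value of $\gain_{i'}$ among the candidates of step $j$. Every point is at most
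twice as likely to be drawn in step $j$ as in step $i'$. The function
$p\mapsto1-(1-p)^\ell$ is concave and vanishes at $0$. Comparing the tails of the
two maxima, we get $\bar G_j\le2\bar g_{i'}$.

For the block with index $k$, apply this to the steps $i'$ with
$2^{k-1}<r(i')\le2^k$. Their positions sum to at least $4^k/4$, while the positions
in the block sum to at most $2\cdot4^k$. Hence
\[
  \sum_{j\text{ in the block}}r(j)\,\bar G_j\le16\sum_{i'}r(i')\,\bar g_{i'} .
\]
Different blocks use disjoint sets of steps $i'$. Since $s(j)$ and $r(j)$ are known
before step $j$,
\[
  \E\sum_j2^{s(j)}r(j)\,G_j\le16\,\E\sum_j2^{s(j)}r(j)\,g_j\le16\,\E\sum_sm_s=16N .
\]
Now \cref{lem:scale}(i) gives $G_j\preceq f_j$.
\end{proof}

\subsection{Choosing the reference tree}

Fix an optimal set $F$ of at most $N$ centers, all with nonempty clusters. Let
$\pi(x)$ be the center of $x$, let $\delta(x)=\|x-\pi(x)\|$, and let $w(u)$ be the
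size of the cluster of $u\in F$. For every center set $C$,
\begin{equation}\label{eq:snap}
  \sum_{u\in F}w(u)\dist(u,C)^2\le2\OPT^N(X)+2\phi(X,C).
\end{equation}

We use the single-linkage hierarchy of $F$. The \emph{scales} are consecutive powers
of two. The least is below half of the smallest nonzero distance in $X\cup F$, and
the greatest exceeds its diameter. The \emph{inner nodes} of scale $R$ are the
components of the graph on $F$ that joins points at distance at most $R$. The
parent of such a node is the node of scale $2R$ containing it. Each $x\in X$ is a
\emph{leaf}. Its parent is the node containing $\pi(x)$ at the least scale
$R\ge\delta(x)$.

The \emph{mass} of an inner node $v$ and of a leaf $x$ is
\[
  M(v)=\sum_{u\in v}w(u),\qquad
  M(x)=\min\left\{w(\pi(x)),\frac{\omega}{\delta(x)^2}\right\}.
\]
Masses do not increase along a path from the root, and $\sum_x1/M(x)\le2N$.

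The center $c_j$ \emph{visits} the path from the root to its leaf. Let $P_j$ be the
part of this path that was not visited earlier, and let $b_j$ be its top node. Thus
$b_1$ is the root. For $j\ge2$, the parent $v_j$ of $b_j$ is the \emph{junction} of
step $j$, and $R_j$ is its scale. No junction has the least scale, since all leaves
of such a node have the same location. Finally, put
\[
  \mu_j=\frac{f_j}{R_j^2}.
\]
This is the mass that would cost $f_j$ at distance $R_j$.

\begin{lemma}\label{lem:tree}
We have $\rho_j\preceq R_j$. On the steps where $b_j$ is an inner node, we also
have $M(b_j)\preceq\mu_j$.
\end{lemma}

\begin{proof}
The first claim is a packing argument familiar from online Steiner trees
\cite{IW91}. Take a minimum spanning tree of $F$, and join each $c_j$ to
$\pi(c_j)$. This tree has at most $2N$ edges. Fix a power of two $R$ and keep the
edges of length at most $R$. If $R_j\le R$, then $c_j$ shares a component with an
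earlier center.

Suppose that a component contains $q\ge1$ centers with $R_j\le R<\rho_j$. Together
with its earliest center, they are pairwise more than $R$ apart. So its edges have
total length at least $qR/2$. Therefore
\[
  \sum_j\log^+\frac{\rho_j}{R_j}
  \le\sum_R\#\{j:R_j\le R<\rho_j\}
  \le\sum_e\sum_{R\ge|e|}\frac{2|e|}R\le8N .
\]

For the second claim, let $u\in b_j$. A center $c$ with $\|c-u\|<R_j/4$ has
$\delta(c)<R_j/4$ and $\|\pi(c)-u\|<R_j/2$, so its leaf lies below $b_j$. As $b_j$ is
unvisited before step $j$, we get $\dist(u,C_{j-1})\ge R_j/4$. For fixed $u$, the
steps with $u\in b_j$ have distinct scales $R_j$. Summing geometric series and using
\eqref{eq:snap}, we get for every step $i$
\[
  \sum_{j\ge i,\ b_j\text{ inner}}M(b_j)R_j^2
  =O\Big(\sum_uw(u)\dist(u,C_{i-1})^2\Big)=O(A_{i-1}).
\]
So \cref{lem:scale}(ii) applies.
\end{proof}

The next lemma is where the factor $\ell$ enters.

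\begin{lemma}\label{lem:sample}
We have $\mu_j\preceq\ell M(c_j)$ and $\E\log^+\frac{n}{\ell M(c_1)}=O(N)$.
\end{lemma}

\begin{proof}
For an inner node $v$, put
\[
  Z(v)=\max\{1,\text{number of inner children of }v\}
  +\sum_{x\text{ a leaf child of }v}\frac1{M(x)} .
\]
Then $\sum_v\ln Z(v)\le\sum_v(Z(v)-1)\le3N$.

For a leaf $x$ equal to or below a node $b$, let $Z(b,x)$ be the product of $Z$ over
the inner nodes on the path from $b$ to $x$. Put $p(b,x)=1/(M(x)Z(b,x))$. By
induction up the tree, $\sum_xp(b,x)\le1$ for every inner node $b$. The paths $P_j$
are disjoint, so $Z_j=Z(b_j,c_j)$ satisfies $\sum_{j\ge1}\ln Z_j\le3N$. By
\eqref{eq:dom},
\[
  \E\frac{n}{\ell M(c_1)Z_1}\le\sum_xp(b_1,x)\le1,
\]
which proves the second claim.

Call a node \emph{exposed} if it is unvisited and its parent is visited. At most
$2N$ inner nodes have an inner sibling. Any other inner node becomes exposed only
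when the path that first visits its parent goes from there to a leaf, and this
happens at most $N+1$ times. The leaves contribute $\sum_xp(x,x)\le2N$. So in every
run,
\begin{equation}\label{eq:exposed}
  \sum_{b\text{ ever exposed}}\ \sum_xp(b,x)=O(N).
\end{equation}

Let $V(b,x)=\ell M(x)R^2$, where $R$ is the scale of the parent of $b$. Define
\[
  y_j=\frac{\mu_j}{\ell M(c_j)}=\frac1{\tau_jV(b_j,c_j)},\qquad
  Y_j=\one_{\{y_j\ge1\}}\sqrt{y_j}\,\frac{R_j^2}{\rho_j^2Z_j}.
\]
Set $\tau_1=0$, so that $1/A_{j-1}=\tau_j-\tau_{j-1}$. Writing $V=V(b,x)$, we get
from \eqref{eq:dom} that, given the history before step $j$,
\[
  \E[Y_j\mid\text{history}]\le\sum_{b\text{ exposed}}\sum_xp(b,x)\,
  \one_{\{\tau_jV\le1\}}\frac{V(\tau_j-\tau_{j-1})}{\sqrt{\tau_jV}} .
\]
For a fixed pair $(b,x)$, the factors multiplying $p(b,x)$ sum over $j$ to at most
$\int_0^1u^{-1/2}\,du=2$. By \eqref{eq:exposed}, $\E\sum_jY_j=O(N)$. Finally,
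\[
  y_j\le\max\big\{1,(Y_jZ_j\rho_j^2/R_j^2)^2\big\}\preceq1
\]
by \cref{lem:tree}.
\end{proof}

\subsection{The value of a step}

At each junction, call one step \emph{principal}: a step with this junction for
which $M(b_j)$ is largest. Let $o_j$ be the child of $v_j$ that was visited first.
The \emph{value} of step $j$ is
\[
  \nu_j=\begin{cases}
    R_j^2\min\{M(b_j),M(o_j)\}&\text{if $j$ is principal},\\
    R_j^2M(b_j)&\text{otherwise.}
  \end{cases}
\]
So the values at a junction of scale $R$ are $R^2$ times the masses of its visited
children, with one heaviest child left out. These values bound the optimum from
below.

\begin{lemma}\label{lem:opt}
For every $t\le N$, one can discard at most $t-1$ steps so that the remaining
values sum to $O(\OPT^t(X))$.
\end{lemma}

\begin{proof}
Move each of $t$ optimal centers to its nearest point of $F$, and call the
resulting set $Q$. This at most doubles the distance from any $u\in F$ to the
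centers. By \eqref{eq:snap}, $\sum_uw(u)\dist(u,Q)^2=O(\OPT^t(X))$.

Let $q_v$ be the number of inner children of $v$ that meet $Q$. At each junction
$v$, discard up to $\max\{q_v-1,0\}$ largest values. In total, at most $t-1$ are
discarded. The remaining values at $v$ sum to at most $R^2$ times the mass of those
visited children that are leaves or are disjoint from $Q$. Here $R$ is the scale of
$v$.

A leaf child $x$ has $R<2\delta(x)$, so it contributes at most $4\omega$. All visited
leaves together contribute $O(\OPT^N(X))$. If an inner child is disjoint from $Q$,
each $u$ in it has $\dist(u,Q)>R/2$. Summing over the scales, these children
contribute $O(\sum_uw(u)\dist(u,Q)^2)$.
\end{proof}

\begin{lemma}\label{lem:value}
We have $f_j\preceq\ell\max\{\nu_j,\omega\}$.
\end{lemma}

\begin{proof}
\Cref{lem:gain} handles the steps with $g_j<\omega$. \Cref{lem:sample} gives
\begin{equation}\label{eq:first}
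  \mu_j\preceq\ell M(c_j)\le\ell M(b_j)\le\ell M(v_j).
\end{equation}
It remains to prove $\mu_j\preceq\ell M(o_j)$ on the principal steps with
$g_j\ge\omega$. From now on, $j$ ranges over these steps.

Let $i=i(j)<j$ be the index with $v_j\in P_i$. Then $o_j\in P_i$, and $b_i$ is an
inner node. Put $W_1=n$ and $W_i=\max\{M(b_i),\mu_i\}$ for $i\ge2$. By
\cref{lem:tree,lem:sample},
\begin{equation}\label{eq:path}
  \E\sum_{i:\ b_i\text{ inner}}\log^+\frac{W_i}{\ell M(c_i)}=O(N).
\end{equation}

We claim that
\begin{equation}\label{eq:second}
  \mu_j\preceq W_{i(j)} .
\end{equation}
We use the relations $g_j\preceq f_j\preceq h_j$ and $\rho_j\preceq R_j$. If $i=1$,
then $h_j\le n\rho_j^2$ gives the claim. If $i\ge2$ and $R_j\ge R_i/8$, then
$f_j\le f_i$ gives $\mu_j\le64\mu_i$.

In the remaining case, $\delta(c_j)\le R_j<R_i/8$ and $\pi(c_j)\in b_i$. A point $z$
with $\|z-c_j\|\le R_i/8$ is within $R_i/4$ of $\pi(c_j)$. Hence
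$\|\pi(z)-\pi(c_j)\|\le R_i/2$, and $\pi(z)\in b_i$. There are at most $M(b_i)$ such
points. For any other point $z$, step $j$ lowers its cost by at least
$\Delta_j(z)R_i/4$. Since $\Delta_j(z)\le\rho_j$,
\[
  h_j\le M(b_i)\rho_j^2+\frac{4\rho_jg_j}{R_i}.
\]
Where the first term is the larger one, $f_j\preceq h_j\preceq M(b_i)R_j^2$. Where
the second is, $R_i\le8\rho_jg_j/h_j\preceq R_j$, and so
$\mu_j\le f_i/R_j^2\preceq\mu_i$. This proves \eqref{eq:second}.

Together, \eqref{eq:first} and \eqref{eq:second} give
\[
  \frac{\mu_j}{\ell M(o_j)}\preceq\frac{\min\{M(v_j),\,W_{i(j)}/\ell\}}{M(o_j)} .
\]
Fix $i$. The principal steps with $i(j)=i$ have distinct junctions on $P_i$. So the
intervals $[\ln M(o_j),\ln M(v_j)]$ have disjoint interiors, and all of them lie
above $\ln M(c_i)$. Their parts below $\ln(W_i/\ell)$ therefore have total length
\[
  \sum_{j:\ i(j)=i}\log^+\frac{\min\{M(v_j),\,W_i/\ell\}}{M(o_j)}
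  \le\log^+\frac{W_i}{\ell M(c_i)} .
\]
Summing over $i$ and applying \eqref{eq:path} finishes the proof.
\end{proof}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of \cref{thm:upper}]
Let $\nu^*_2\ge\cdots\ge\nu^*_{N+1}$ be the numbers
$\min\{f_j,\ell\max\{\nu_j,\omega\}\}$ in sorted order. Since $f_j$ is decreasing,
$\nu^*_j\le f_j$ for all $j$. Sorting does not change the sum of the logarithms, so
\cref{lem:value} gives $f_j\preceq\nu^*_j$. By \cref{lem:opt} and
$N\omega\le\OPT^t(X)$, every $t\le N$ satisfies
\[
  \sum_{j>t}\nu^*_j=O(\ell\cdot\OPT^t(X)).
\]

Let $e_t$ be the number of steps from $t+1$ onward in the phase of step $t+1$. Put
$j=j(t)=t+\lceil e_t/2\rceil$, which is a step of the same phase. The sum above is
at least $e_t\nu^*_j/2$, and $A_t\le2A_{j-1}$. Hence
\[
  \frac{A_t}{\ell\cdot\OPT^t(X)}
  =O\left(\frac{m(t+1)}{e_t}\cdot\frac{A_{j-1}}{m(j)\,\nu^*_j}\right).
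\]
The logarithms of the first factor sum over $t$ to at most $\sum_sm_s=N$. The map
$t\mapsto j(t)$ is at most two-to-one, and
$A_{j-1}/m(j)\preceq f_j\preceq\nu^*_j$ by \cref{lem:scale}. So the expected sum of
$\log^+$ of the second factor is also $O(N)$.
\end{proof}

\section{Concluding remarks}

\paragraph{Other selection rules.}
For any algorithm satisfying \eqref{eq:dom}, \cref{thm:upper} holds with $\ell^2$
in place of $\ell$. Indeed, we can skip \cref{lem:gain,lem:local}, and combine
\eqref{eq:first} and \eqref{eq:path} with the following bound over the principal
steps:
\[
  \sum_{j:\ i(j)=i}\log^+\frac{M(v_j)}{\ell M(o_j)}\le\log^+\frac{M(b_i)}{\ell M(c_i)} .
\]
This covers every rule for choosing among $\ell$ candidates. For a prescribed $k$,
such a rule can have ratio $\Omega(k^{1-1/\ell})$ with constant probability
\cite{GORT23}.

\paragraph{The gap in expectation.}
We have no matching upper bound for \cref{thm:exp}. Our result and \cite{GORT23}
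place the expected budget-smoothed ratio between $\Omega(\ell^2\log^2K)$ and
$O(\ell^3\log^3K)$ for $2\le\ell\le K^{1/4}$. The construction needs a second
candidate in order to reject the core, so it says nothing about the question in
\cite{Roz26} on the expected ratio for $\ell=1$.

\begingroup
\small
\begin{thebibliography}{BERS20}

\bibitem[AV07]{AV07}
D.~Arthur and S.~Vassilvitskii.
$k$-means++: The advantages of careful seeding.
In \emph{SODA}, pages 1027--1035, 2007.

\bibitem[BERS20]{BERS20}
A.~Bhattacharya, J.~Eube, H.~R\"oglin, and M.~Schmidt.
Noisy, greedy and not so greedy $k$-means++.
In \emph{ESA}, pages 18:1--18:21, 2020.

\bibitem[CIM+25]{CIM25}
Q.~Chen, S.~Im, B.~Moseley, R.~Milstrey, C.~Xu, and R.~Zhang.
A beyond-worst-case analysis of greedy $k$-means++.
In \emph{NeurIPS}, 2025.

\bibitem[G\"OR23]{GOR23}
C.~Grunau, A.~A. \"Oz\"udo\u{g}ru, and V.~Rozho\v{n}.
Noisy $k$-means++ revisited.
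In \emph{ESA}, pages 55:1--55:7, 2023.

\bibitem[G\"ORT23]{GORT23}
C.~Grunau, A.~A. \"Oz\"udo\u{g}ru, V.~Rozho\v{n}, and J.~T\v{e}tek.
A nearly tight analysis of greedy $k$-means++.
In \emph{SODA}, pages 1012--1070, 2023.

\bibitem[IW91]{IW91}
M.~Imase and B.~M. Waxman.
Dynamic Steiner tree problem.
\emph{SIAM Journal on Discrete Mathematics}, 4(3):369--384, 1991.

\bibitem[KN26]{KN26}
H.~Kaplan and D.~Naori.
Tight bounds for $k$-median++ and improved bounds for $k$-means++.
arXiv:2611.18544, 2026.

\bibitem[MRS20]{MRS20}
K.~Makarychev, A.~Reddy, and L.~Shan.
Improved guarantees for $k$-means++ and $k$-means++ parallel.
In \emph{NeurIPS}, 2020.

\bibitem[PVG+11]{sklearn}
F.~Pedregosa et al.
Scikit-learn: Machine learning in Python.
\emph{Journal of Machine Learning Research}, 12:2825--2830, 2011.

\bibitem[Red26]{Red26}
A.~Reddy.
The exact approximation ratio of $k$-means++.
arXiv:2611.14573, 2026.

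\bibitem[Roz26]{Roz26}
V.~Rozho\v{n}.
Randomizing the number of centers in $k$-means++.
arXiv:2607.26202, 2026.

\bibitem[RZ22]{RZ22}
A.~Rubinstein and J.~Zhao.
Budget-smoothed analysis for submodular maximization.
In \emph{ITCS}, pages 113:1--113:23, 2022.

\bibitem[Sha26]{Shah26}
P.~Shah.
Noisy $k$-means++ is not too noisy.
arXiv:2608.02318, 2026.

\end{thebibliography}
\endgroup

\end{document}
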